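# Adaptive Testing of Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing for hidden confounding is the following task. A treatment $X$ with $k$ values acts on an outcome $Y$ with $\ell$ values. We hold $n$ passive observations of $(X,Y)$ and may run experiments that set $X$ and record $Y$. We must decide whether $P(Y\mid x)$ equals $P(Y\mid do(x))$, or the two are on average $\varepsilon$ apart in total variation.

We determine the sample complexity of this task for all $k,\ell,n$ and all small $\varepsilon$. The number of observations is tight up to constants, and the number of experiments up to logarithmic factors. Adaptivity turns out to be essential. When $k=\ell$ and $\varepsilon$ is a small constant, $O(k)$ observations and $O(k)$ adaptive experiments suffice. With the same observations, experiments chosen in one batch must number $\widetilde\Omega(k^2)$. The algorithm shares a principle with pure exploration of causal bandits: feed one estimate with both kinds of data, and keep experimenting only on what is still unresolved.

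## 1 Introduction

An observational study measures $P(Y\mid X=x)$, while a decision maker needs $P(Y\mid do(X=x))$ [1]. The two can differ when a hidden variable influences both treatment and outcome. Observations alone cannot reveal this, so the standard remedy is to check the study against experiments. The same question arises when a simulator that accepts arbitrary inputs is checked against logged data. Experiments are usually the scarce resource, and we ask how many are needed.

Existing finite-sample results on two-variable causal discovery [2, 3] choose among the structures $X\to Y$, $Y\to X$ and $X\leftarrow U\to Y$. None of these contains both an edge and a confounder. To our knowledge, the sample complexity of deciding whether an edge is confounded has remained open.

Known closeness testers give two partial answers. One can compare joint distributions on $k\ell$ points, which takes order $(k\ell)^{2/3}$ observations. Or one can examine treatments one at a time, which takes order $k\sqrt\ell$ observations. For $k=\ell$, neither route works below $k^{4/3}$ observations.

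Our tester has parallels with the causal bandit algorithms of Xiong and Chen [4]. They sort actions into easy and hard ones by the product of observation probability and squared gap. They merge observational with interventional evidence, and intervene only on actions that are not yet resolved.

The parallels appear at two levels. For treatments, the same product decides whether a treatment can be tested alone or must be pooled with others. For outcomes, our statistic needs the inverse probability of each outcome that occurs repeatedly. We estimate it by waiting for that outcome to occur again, first among spare observations and then among new experiments, a merging suggested by [4]. Frequent outcomes are resolved quickly, and rare outcomes seldom need resolving.

Our contribution consists of three results:

- an adaptive tester for all alphabet sizes (Theorem 1);
- a lower bound against all adaptive testers that matches it up to logarithmic factors (Theorem 2);
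- the corresponding characterization for experiments run in one batch (Theorem 3).

All proofs are in the appendix.

**Related Work.** Acharya et al. [2] study the tradeoff between observations and experiments for the three structures above, and Jamshidi et al. [3] treat continuous variables. Tests that benchmark an observational study against a given trial appear in [5, 6], with asymptotic guarantees. The observation threshold originates in [7], and its gap-dependent form in [4].

Closeness testing is settled for equal [8] and unequal [9, 10] sample sizes. Collections of distributions have been tested under either sampling or query access [11], whereas here each side has a different kind of access.

Several of our tools are borrowed:

- Down-weighting frequent outcomes is the purpose of flattening [10].
- Waiting times serve as inverse probabilities in geometric resampling [12].
- Pooling over sparsely observed rows is used in conditional independence testing [13].
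- Learning a witness on one half of a sample and scoring it on the other is as in [14, 15].
- The search over scales is Levin's [16], also used in [3].
- The lower bounds build on sign perturbations [17], heavy decoy elements [18, 10], the sample tradeoff of [19], and moment matching [20].

## 2 Model and Preliminaries

**Causal Models.** The treatment $X\in[k]$ is a function of a hidden variable $U$, and the outcome $Y\in[\ell]$ is a function of $(X,U)$, where $k,\ell\ge2$. Write
$$q_x=P(X=x),\qquad p_x=P(Y\mid X=x),\qquad r_x=P(Y\mid do(X=x)).$$
All three are unknown. The *gap* of treatment $x$ is $\Delta_x=\mathrm{TV}(p_x,r_x)$, and the *confounding strength* is $\Delta=\sum_xq_x\Delta_x$. If $X$ and $Y$ have no common cause, then $\Delta=0$.

Any triple $(q,p,r)$ satisfying
$$q_xp_x(y)\le r_x(y)\quad\text{for all }x,y\tag{1}$$
comes from such a model. Indeed, draw $X\sim q$ and $Y_X\sim p_X$. For $x\ne X$ draw $Y_x\sim(r_x-q_xp_x)/(1-q_x)$. Then take $U=(X,Y_1,\dots,Y_k)$ and $Y=Y_X$.

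**Confounding Tests.** A tester receives $n$ independent observations of $(X,Y)$ and then runs at most $m$ experiments. In each experiment it chooses $x$, based on everything seen so far, and gets a fresh sample from $r_x$. Setting $Y$ would only return a sample from $q$, which an observation already provides.

An *$(n,m)$-tester* accepts with probability at least $2/3$ when $\Delta=0$, and rejects with probability at least $2/3$ when $\Delta\ge\varepsilon$. A *batch* tester chooses all its experiments after seeing the observations but before seeing any experimental outcome.

Let $s=n/k$ be the average number of observations per treatment, which may be less than one. Define
$$n^*=\frac{\sqrt{k\ell}}{\varepsilon^2}+\frac{k^{2/3}\ell^{1/3}}{\varepsilon^{4/3}},\qquad
m^*=\frac{\sqrt\ell}{\varepsilon^2}+\frac{\ell}{\sqrt s\,\varepsilon^2}+\frac{\ell\,\big(1+s+\min\{s^2,\ell\}\big)}{s^2\varepsilon^4}.\tag{2}$$
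The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(k\ell/\varepsilon)$.

## 3 Observation Threshold and Waiting-Time Weights

Treatment $x$ is observed about $nq_x$ times. Even if $r_x$ is known, detecting its gap can take $\sqrt\ell/\Delta_x^2$ observations [17]. In analogy with [4], we call $x$ *easy* if $nq_x\Delta_x^2\ge\sqrt\ell$, and *hard* otherwise. One easy treatment can expose the confounder, while hard ones have to be pooled.

**Definition 1 (Pool size and allowance).** Let $b=\lceil s\rceil$. For a target gap $\gamma\in(0,1]$, the *pool size* is $R(\gamma)=\lceil \ell/(b^2\gamma^4)\rceil$. The *allowance* is $B(\gamma)=\infty$ if $R(\gamma)>1$, and otherwise
$$B(\gamma)=\Big\lceil\max\Big\{\frac{\sqrt\ell}{\gamma^2},\ \frac{\ell}{\sqrt b\,\gamma^2},\ \frac{\ell^2}{b^2\gamma^4}\Big\}\Big\rceil .$$

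Thus $R(\gamma)=1$ exactly when the threshold $b\gamma^2\ge\sqrt\ell$ is met. In that case the allowance limits the experiments spent on one treatment.

To compare $p=p_x$ with $r=r_x$ we count coincidences between samples. Coincidences on frequent outcomes would drown the signal, so outcome $y$ should get a weight near $1/r(y)$. Learning all the weights of one treatment costs order $\ell$ experiments, which is too much for a large pool. The following weights can be evaluated on demand.

**Definition 2 (Waiting-time weights).** A *merged stream* is a sequence of independent outcomes in which a fixed number of initial terms have law $p$ and the rest have law $r$. For an integer cap $t\ge1$, the weight $w(y)$ is the minimum of $t$ and the first position of $y$ in the stream.

**Lemma 1.** *The weights have the following properties.*

*(a) $\mathbb E\,w(y)\le1/\min\{p(y),r(y)\}$.*

*(b) For $\alpha\in(0,1)$, we have $\Pr\big[w(y)\le\alpha/(p(y)+r(y)+1/t)\big]\le\alpha$.*

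*(c) Suppose $p=r$. Let $\mathcal C$ be the set of outcomes common to two further independent samples from $r$, each of size $2h$. Then $\mathbb E\max_{y\in\mathcal C}w(y)\le4h^2$, where the maximum of the empty set is $0$.*

The saving comes from part (c), whose bound does not depend on $\ell$. For example, let $r$ be uniform on $d$ outcomes and $h=1$. A coincidence has probability of order $1/d$, and resolving it takes order $d$ samples. The expected cost is constant for every $d$.

## 4 Adaptive Confounding Test

Algorithm 1 groups the observations into *units*, each holding outcomes of a single treatment. It then calls Algorithm 2 on random pools of units. It uses several target gaps because the strength $\Delta$ may be spread over all treatments or concentrated on a few. The constant $c_0$ is small and $C_0$ is large.

**Algorithm 1: Confounding-Test**

1. Set $\bar R=2\min\{n,k\}$ and $\bar\varepsilon=\varepsilon\sqrt{\min\{1,s\}}$.
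2. *(Step 1: form units.)* Draw $N\sim\mathrm{Poi}(n/2)$. Accept if $N>n$, and otherwise keep the first $N$ observations.
3. Cut the outcomes of each treatment, in order of arrival, into groups of size $3b$ and a shorter remainder. Every group of size at least two is a unit. Add empty units until there are $\bar R$.
4. *(Step 2: compare at every scale.)* For each integer $j\ge0$ with $\gamma_j:=c_02^{3j/4}\bar\varepsilon\le1$:
   - Set $J_j=\lceil65\cdot2^{5j/4}\rceil$ and $z_j=\sqrt{2\ln(40\cdot2^jJ_j)}$.
   - Repeat $J_j$ times: draw $R(\gamma_j)$ distinct units uniformly at random, and run Compare on them with parameters $B(\gamma_j)$ and $z_j$.
5. *(Step 3: decide.)* Reject if some call rejects, or as soon as the total number of experiments would exceed $C_0m^*$. Otherwise accept.

**Algorithm 2: Compare(units, $B$, $z$)**

1. For each nonempty unit $i$, with treatment $x_i$ and $n_i$ outcomes:
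   - Set $b_i=\lceil n_i/3\rceil$, $h_i=\min\{b_i,B\}$ and $t_i=\min\{\ell,\max\{b_i,B\}\}$.
   - For $a=1,\dots,h_i$, take the next two outcomes $Y_a,Y_a'$ of the unit, and run two experiments $\tilde Y_a,\tilde Y_a'$ on $x_i$.
   - Let $A(y)=\#\{a:Y_a=y\}-\#\{a:\tilde Y_a=y\}$. Let $\mathcal C$ be the set of outcomes occurring among both the primed and the unprimed samples.
   - Read the unused outcomes of the unit, followed by new experiments on $x_i$. Stop when all of $\mathcal C$ has appeared or $t_i$ terms have been read. This gives $w(y)$ for $y\in\mathcal C$.
   - Set $S_{ia}=w(Y'_a)A(Y'_a)-w(\tilde Y'_a)A(\tilde Y'_a)$. Weights outside $\mathcal C$ are multiplied by zero here.
2. Reject if $\sum_{i,a}S_{ia}>z\big(\sum_{i,a}S_{ia}^2\big)^{1/2}$.

**Lemma 2.** *Fix the treatments and sizes of the units, and let $z\ge1$. Put $v_i=h_i^2t_i$ and $v=\sum_iv_i$, summing over nonempty units.*

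*(a) If $\Delta=0$, Compare rejects with probability at most $e^{-z^2/2}$. Unit $i$ uses at most $2h_i+\min\{4h_i^2,\ell,2B\}$ experiments in expectation.*

*(b) There is an absolute constant $C_1$ such that Compare rejects with probability at least $0.9$ whenever $\sum_iv_i\Delta_{x_i}^2\ge C_1z^2\ell\sqrt v>0$.*

**Theorem 1.** *For all $k,\ell\ge2$, $\varepsilon\in(0,1]$ and $n\ge Cn^*$, Algorithm 1 is an $(n,m)$-tester with $m=O(m^*)$.*

For comparison, the tester of [10] on a domain of size $d$ uses $n$ samples from one side and $m\le n$ from the other, with $m=O\big((d/\sqrt n+\sqrt d)/\varepsilon^2\big)$. It can be applied to the joint distributions, with $d=k\ell$, or to single treatments, with $d=\ell$. The table gives the number of experiments for $k=\ell$ and constant $\varepsilon$.

| Observations $n$ | Known testers | Batch (Theorem 3) | Adaptive (Theorems 1, 2) |
|---|---|---|---|
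| $k$ to $k^{4/3}$ | do not apply | $k^4/n^2$ | $k$ |
| $k^{4/3}$ to $k^{3/2}$ | $k^2/\sqrt n$ | $k^4/n^2$ | $k$ |
| $k^{3/2}$ to $k^{5/3}$ | $k^4/n^2$ | $k^4/n^2$ | $k^4/n^2$ |
| $k^{5/3}$ to $k^2$ | $k^{3/2}/\sqrt n$ | $k^{3/2}/\sqrt n$ | $k^{3/2}/\sqrt n$ |
| above $k^2$ | $\sqrt k$ | $\sqrt k$ | $\sqrt k$ |

Theorem 1 gives a polynomial improvement below the threshold $n=k^{3/2}$. Above it, the new result is that known testers cannot be beaten by adaptivity, up to logarithmic factors.

The last term of $m^*$ has a simple reading. The pool has about $\ell/(s^2\varepsilon^4)$ units. Each costs order $1+s$ experiments for the comparison and, by Lemma 1(c), order $1+\min\{s^2,\ell\}$ for the weights.

## 5 Lower Bounds

In this section $\varepsilon$ is at most a small absolute constant.

### 5.1 Lower Bound for Adaptive Testers

**Theorem 2.** *Every $(n,m)$-tester has $n=\Omega(n^*)$ and $m=\widetilde\Omega(m^*)$.*

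The main difficulty is that an adaptive tester can select treatments with suspicious coincidences and abandon them once these are explained. Decoys of a single probability are then easy to remove. We therefore place decoys at every scale, and bound the rate at which any strategy gains information. Moment matching ensures that the observations alone reveal almost nothing. A second moment matching, over treatment frequencies, handles $n<k$.

### 5.2 The Cost of Batch Experiments

**Theorem 3.** *Let $m^*_{\rm batch}=m^*+\ell^2/(s^2\varepsilon^4)$. For $n\ge Cn^*$ there is a batch tester with $m=O(m^*_{\rm batch})$. Every batch $(n,m)$-tester has $m=\widetilde\Omega(m^*_{\rm batch})$.*

So for $s=O(1)$, adaptivity saves a factor of $\ell$ up to logarithms. For $k=\ell$ and constant $\varepsilon$, the least possible total $n+m$ is $\Theta(k)$ with adaptivity and $\widetilde\Theta(k^{4/3})$ without it.

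## 6 Future Work

Three questions remain. First, our lower bounds on $m$ lose logarithmic factors, and we have not optimized the dependence on the confidence level. Second, it would be useful to know how many batches are needed to match the adaptive rate. Third, one can add covariates that are observed but cannot be set, so that the experimenter cannot return to a chosen context at will.

# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 1

Put $g_i=(b_i/b)\Delta_{x_i}\in[0,1]$, with $g_i=0$ for empty units. Let $g$ be the value of a uniformly random unit. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $\Delta\ge\varepsilon$ and $n\ge Cn^*$. There is an absolute constant $c_1$ such that, with probability at least $0.97$ over $N$ and the observed treatments, $N\le n$ and one of the following holds:*

*(a) $\mathbb E g\ge c_1\varepsilon$;*

*(b) $b\le4001/\varepsilon$ and $\mathbb E g^2\ge c_1\bar\varepsilon^2$.*

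**The algorithm is well defined.** There are at most $\min\{n/2,\ k+n/(3b)\}\le\bar R$ nonempty units. Since $b\bar\varepsilon^2\ge s\varepsilon^2$ and $n\ge Cn^*$,
$$R(\gamma_j)\le1+\frac{\ell k^2}{c_0^4n^2\varepsilon^4}\le\bar R .$$

**The case $\Delta=0$.** By Lemma 2(a), some call rejects with probability at most $\sum_jJ_je^{-z_j^2/2}\le1/20$. Define
$$F(\gamma)=\frac{\sqrt\ell}{\gamma^2}+\frac{\ell}{\sqrt b\,\gamma^2}+\frac{\ell\,(b+\min\{b^2,\ell\})}{b^2\gamma^4}.$$
If $R(\gamma)>1$, a call costs at most $R(\gamma)(2b+\min\{4b^2,\ell\})$ experiments in expectation. If $R(\gamma)=1$, then $b^2\ge\ell$ and the cost is at most $4B(\gamma)$. Both are $O(F(\gamma))$.

We have $F(\gamma_j)\le2^{-3j/2}F(\gamma_0)$ and $F(\gamma_0)=O(m^*)$. The expected total is therefore $O(\sum_j2^{-j/4}m^*)=O(m^*)$. For large $C_0$, the cap is exceeded with probability at most $1/10$. So the algorithm accepts with probability at least $0.85$.

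**A sufficient condition for rejection.** We claim that a call at scale $j$, with pool size $R$, satisfies the condition of Lemma 2(b) if
$$\frac1R\sum_{i\in\text{pool}}g_i^2\ge C_1z_j^2\gamma_j^2.\tag{3}$$

If $R>1$, then $v_i=b_i^2\ell$ and $v\le Rb^2\ell$. Using $Rb^2\gamma_j^4\ge\ell$,
$$\sum_iv_i\Delta_{x_i}^2=b^2\ell\sum_ig_i^2\ge C_1z_j^2\,Rb^2\ell\gamma_j^2\ge C_1z_j^2\ell\sqrt v .$$

If $R=1$, write $B=B(\gamma_j)$. Considering $B\le b$ and $B>b$ separately, Definition 1 gives
$$\min\{b,B\}^2\min\{\ell,\max\{b,B\}\}\ge\ell^2/\gamma_j^4.$$
Replacing $b$ by $b_i$ multiplies the left side by at least $(b_i/b)^3$. Hence $\sqrt{v_i}\,\Delta_{x_i}^2\ge\ell g_i^2/\gamma_j^2\ge C_1z_j^2\ell$, which proves the claim.

**The case $\Delta\ge\varepsilon$.** Assume the conclusion of Lemma 3. We show that some pool satisfies (3) with probability at least $0.99$, provided $c_0$ is small. We use the fact that a sum of values in $[0,1]$ sampled without replacement has variance at most its mean.

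Under (b), the first pool at scale $0$ has
$$\mathbb E\sum_i g_i^2\ge \frac{c_1}{c_0^4b^2\bar\varepsilon^2}\ge400.$$
By Chebyshev's inequality, its average is at least $c_1\bar\varepsilon^2/2$ with probability $0.99$. This implies (3).

Under (a), put $a=c_1\bar\varepsilon/2$ and $\pi_j=\Pr[g\ge2^ja]$. Then $2a\le\mathbb Eg\le a+\sum_{j\ge0}2^{j+1}a\pi_j$, so some $j$ has $\pi_j\ge2^{-5j/4}/13$. For this $j$ we have $2^ja\le1$, and hence $\gamma_j\le1$. Call a unit *good* if $g_i\ge2^ja$.

- Suppose $R(\gamma_0)\pi_j\ge400$. With probability $0.99$, at least a fraction $\pi_j/2$ of the first pool at scale $0$ is good. Its average of $g_i^2$ is then at least $a^2/26$, which implies (3).
- Otherwise $R(\gamma_j)\le1+2^{-3j}R(\gamma_0)\le5201$. With probability at least $1-e^{-5}$, some pool at scale $j$ contains a good unit. Its average is at least $4^ja^2/5201$. Since $z_j^2=O(j+1)$ and $\gamma_j^2=c_0^22^{3j/2}\bar\varepsilon^2$, this implies (3).

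Which pools satisfy (3) does not depend on any outcome. So Lemma 2(b) applies to the first such pool. Reaching the cap also causes rejection. The algorithm therefore rejects with probability at least $1-0.03-0.01-0.1>2/3$. ∎

### A.2 Tools for the Lower Bounds

Set $\theta=C\varepsilon\le1/4$ and $L=\lceil C\ln(k\ell/\varepsilon)\rceil$, with large constants. The letters $\xi,\xi'$ denote independent uniform signs. We refer to treatments as *rows* and to pairs $(x,y)$ as *cells*.

**Two simplifications.** It suffices to construct triples with $p_x\le4r_x$. Given such a triple, add a dummy treatment of probability $3/4$ with a constant outcome, and divide $q$ by four. The result satisfies (1), has strength $\Delta/4$, and can be simulated from the triple. Giving up one treatment and rounding $\ell$ down to an even number affect only constants.

We may also assume that $k\ell$ exceeds a large constant. To see this, compare a fair coin with a $\theta$-biased coin, placed on either the observational or the experimental side of every row. This gives $n=\Omega(\varepsilon^{-2})$ and $m=\Omega(\varepsilon^{-2})$. For such $n$ and bounded $k\ell$, both $n^*$ and $m^*_{\rm batch}$ are $O(\varepsilon^{-2})$.

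**Random instances.** Each cell has random intensities $\phi_{xy},\rho_{xy}\ge1/2$. Each row has a weight $u_x$, equal to $1$ unless stated otherwise. We set $P(x,y)\propto u_x\phi_{xy}$ and $r_x(y)\propto\rho_{xy}$.

Under prior $0$ we always have $\phi=\rho$, so $\Delta=0$. Under prior $1$ we always have $\phi/\rho\in[3/5,5/3]$, so $p_x\le4r_x$.

With $\Phi=\sum_{x,y}u_x\phi_{xy}$ and $c_x=\sum_y\phi_{xy}/\sum_y\rho_{xy}$,
$$\Delta=\frac1{2\Phi}\sum_{x,y}u_x|\phi_{xy}-c_x\rho_{xy}|.\tag{4}$$
Pair up the cells in each row. Call a pair *split* if its two ratios $\phi/\rho$ differ by at least $\theta$. A split pair contributes at least $u_x\theta/2$ to the sum in (4), whatever $c_x$ is.

In each unweighted prior $1$ below, the cells are i.i.d., $\mathbb E\phi\le2$, and a pair is split with probability at least $1/8$. Apply Chebyshev's inequality to the number of split pairs and Markov's inequality to $\Phi$. This gives $\Delta\ge c\theta\ge4\varepsilon$ with probability $0.98$.

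**Poisson sampling.** We give the tester independent counts $D_{xy}\sim\mathrm{Poi}(\sigma u_x\phi_{xy})$. In unweighted instances $\sigma=40s/\ell$, and in all instances $\sigma u_x\ge40s/\ell$. The total count has mean at least $20n$. With probability $0.99$, a random ordering of the counts therefore supplies $n$ observations.

Each cell also carries an independent Poisson process of rate $\rho_{xy}$, whose points we call *hits*. An experiment on $x$ advances the clock $\tau$ of row $x$ to its next hit, and reports the time and the cell. The reported cell has law $r_x$. Every row has total rate at least $\ell/2$. So with probability $0.99$, $m$ experiments take total time at most
$$T=200m/\ell .$$

Write $P_0,P_1$ for the laws under the two priors. An $(n,m)$-tester yields a strategy in this model with
$$P_0(\text{accept})-P_1(\text{accept})\ge1/4.\tag{5}$$

**Information rate.** Let $H_0,H_1$ be the conditional intensity measures of the next report, given $D$ and the past, under the two priors. Define
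$$\iota=\int\ln\frac{dH_0}{dH_1}\,dH_0-|H_0|+|H_1|\ \le\ \frac12\int\ln^2\frac{dH_0}{dH_1}\,d(H_0+H_1).\tag{6}$$
The inequality follows from $e^x-1-x\le\max\{1,e^x\}x^2/2$. Let $\mathcal I$ be the integral of $\iota$ over the duration of the run.

We use the likelihood formula for marked point processes [21] in the following form. Given $D$, the Kullback–Leibler divergence between the two laws of the history up to a stopping time is the $P_0$-expectation of $\int\iota$ up to that time. In all our instances the intensities and their log-ratios are bounded given $D$.

**Lemma 4.** *Suppose the two laws of $D$ are within $0.01$ in total variation and $P_0(\mathcal I>0.01)\le0.05$. Then $P_0(\text{accept})-P_1(\text{accept})\le0.14$.*

Cells that are independent under a prior stay independent under the posterior, for every strategy. A cell with count $d$ and with $j$ hits by row time $\tau$ has likelihood proportional to $\phi^de^{-\sigma\phi}\rho^je^{-\tau\rho}$. Its conditional hit rate is the posterior mean of $\rho$.

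**Moment matching.** The next lemma collects two standard facts.

**Lemma 5.** *(a) Let $\Lambda,\Lambda'$ be nonnegative random vectors with $\ell_1$ norm at most $G$ and equal joint moments up to degree $L$. The corresponding mixtures of product Poisson laws are within $2^{-L}e^{4G}$ in total variation.*

*(b) Every interval $I$ has a kernel $\mathcal K_I$ such that $\mathbb E_{u\sim\mathrm{Unif}(I)}[\mathcal K_I(z,u)f(u)]=f(z)$ for all real $z$ and all polynomials $f$ of degree at most $L$. For $u\in I$ and $z$ within $2|I|/L^2$ of $I$, we have $|\mathcal K_I(z,u)|\le CL^2$. For $u,z\pm\delta\in I$, the second difference*
$$\mathcal D_I(z,\delta;u)=\tfrac12\mathcal K_I(z+\delta,u)+\tfrac12\mathcal K_I(z-\delta,u)-\mathcal K_I(z,u)$$
*has absolute value at most $CL^6\delta^2/|I|^2$.*

**Decoys at every scale.** Let $1/\ell\le\sigma\le1/2$, $K=1/\sigma$ and $I=[1/2,K]$. Let $\nu$ be the measure on $I$ with density $1/(4Lz^2)$, and put $\pi=1-\nu(I)\ge1/2$. For $|\vartheta|\le1/4$, define two laws of a cell.

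- Under $\mu_1^\vartheta$, with probability $\pi$ we have $\rho=1$ and $\phi=1+\vartheta\xi$. Otherwise the cell is a *decoy*, and $\phi=\rho$ is distributed according to $\nu$. Here $\mathbb E\phi=\mathbb E\rho\le2$.
- Under $\mu_0^\vartheta$, we have $\phi=\rho\sim\pi\delta_1+(1+\psi)\nu$, where $\psi(z)=4L\pi z^2\,\mathcal D_I(1,\vartheta;z)/|I|$.

By Lemma 5(b), $|\psi|\le CL^7\vartheta^2\sigma$, and the moments of $\phi$ of degrees $0,\dots,L$ agree under the two laws. So $\mu_0^\vartheta$ is a probability law whenever this bound on $|\psi|$ is at most $1$.

**Lemma 6.** *Let $\vartheta\le1/4$, and suppose $\eta:=CL^7\vartheta^2\sigma\le1/2$. Fix numbers $\theta_x$ with $|\theta_x|\le\vartheta$, and let the cells of row $x$ be i.i.d. from $\mu_0^{\theta_x}$ under prior $0$ and from $\mu_1^{\theta_x}$ under prior $1$. The hypotheses of Lemma 4 hold*

*(a) for every strategy with $m\le L^{-C}\vartheta^{-4}\min\{\ell,\sigma^{-2}\}$;*

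*(b) for every batch strategy with $m\le L^{-C}\vartheta^{-4}\sigma^{-2}$.*

*Here the first hit of each cell also reports its value $\rho$, which can only help the tester.*

### A.3 Proof of Theorem 2

**Step 1: the number of observations.** Take $\rho\equiv1$, so that experiments carry no information.

First let $\phi=1+\theta\xi$ under prior $1$. The $\chi^2$-divergence between the laws of $D$ is
$$\cosh(\sigma\theta^2)^{k\ell}-1\le\exp(k\ell\sigma^2\theta^4/2)-1.$$
By (5), $n\ge c\sqrt{k\ell}/\varepsilon^2$. This gives $n\ge cn^*$ when $s':=40s>1/2$.

For $s'\le1/2$ we adapt the independence testing instance of [10]. Take $\sigma=1/\ell$. Each row independently has $u_x=1$ and $\phi\equiv1$ with probability $s'$. Otherwise it is *light*, with $u_x=s'$. Under prior $1$, each pair of cells in a light row gets $\phi=(1+\theta\xi,1-\theta\xi)$.

Here $k\ge80$, so at least $k/4$ rows are light with probability $0.99$. Also $\mathbb E\Phi\le2s'k\ell$. Thus (4) again gives $\Delta\ge c\theta$ with probability $0.98$.

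The number $d$ of observations in a row has the same law under both priors, and takes each value with probability at least $s'e^{-1}/d!$. Given $d$, a light row has $\chi^2$-divergence $\chi_d^2=\mathbb E(1+\theta^2\bar\xi)^d-1$, where $\bar\xi$ is the average of $\ell/2$ independent signs. This vanishes for $d\le1$, and Taylor's theorem gives $\chi^2_d\le d^22^d\theta^4/\ell$. One row therefore has divergence at most
$$\sum_{d\ge2}\frac{(s'^d/d!)^2}{s'e^{-1}/d!}\,\chi_d^2\le\frac{Cs^3\theta^4}{\ell}.$$
So (5) forces $ks^3\theta^4/\ell\ge c$, which is the second term of $n^*$.

In Steps 2 to 5 we assume $s\ge1$ and take $\sigma=40s/\ell$. In each step, Lemma 4 contradicts (5) if $m$ is too small. Write $\omega(j,\tau)=j\operatorname{artanh}\theta-\tau\theta$.

**Step 2: the term $\sqrt\ell/\varepsilon^2$.** Let $\phi\equiv1$ under both priors, and $\rho=1+\theta\xi$ under prior $1$. The hit rates of a cell are $1$ and $1+\theta\tanh\omega(j,\tau)$. Summing over all rows gives
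$$\iota\le C\theta^2\sum_{x,y}\big[\theta^2(j_{xy}-\tau_x)^2+\theta^6\tau_x^2\big].$$
Under $P_0$, $j_{xy}-\tau_x$ is a martingale with second moment $\mathbb E\tau_x$. Up to total time $T$ we thus have $\mathbb E\iota\le C\theta^4\ell T(1+\theta^4T)$. If $m\le c\sqrt\ell/\theta^2$, the expected information by time $T$ is at most $Cc^2$. Markov's inequality and Lemma 4 give $m=\Omega(\sqrt\ell/\varepsilon^2)$.

**Step 3: the term $\ell/(s\varepsilon^4)$.** By Step 2 we may assume $\sigma\theta^2\le1$. Let $\phi=1+\theta\xi$ under both priors, and $\rho=1+\theta\xi'$ under prior $1$. The hit rates are
$$1+\theta\tanh\big(\omega(d,\sigma)+\omega(j,\tau)\big)\qquad\text{and}\qquad1+\theta\tanh\omega(j,\tau).$$
In row $x$ this gives
$$\iota\le C\theta^2\sum_y\omega(D_{xy},\sigma)^2\le C\theta^4\sum_y(D_{xy}-\sigma\phi_{xy})^2+C\ell\sigma^2\theta^6 .$$
With probability $0.99$, the last sum is at most $CL^2\ell\sigma$ in every row. For $\sigma\ge1$, this holds because every deviation is at most $CL\sqrt\sigma$. For $\sigma<1$, it holds because every count is at most $CL$ and every row total is at most $CL\ell\sigma$.

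Thus $\mathcal I\le\widetilde O(m\sigma\theta^4)$ with probability $0.98$, and $m=\widetilde\Omega(\ell/(s\varepsilon^4))$.

**Step 4: the term $\ell\min\{s^2,\ell\}/(s^2\varepsilon^4)$.** If $\sigma\le L^{-8}$, apply Lemma 6(a) with $\theta_x=\vartheta=\theta$. Otherwise $\ell^2/(s^2\varepsilon^4)=\widetilde O(\ell/(s\varepsilon^4))$, and Step 3 suffices.

**Step 5: the term $m_5=\ell/(\sqrt s\,\varepsilon^2)$.** If $\sigma>1/2$, Step 2 covers this term. If $m_5>s$, then $m_5\le m_5^2/s=\ell^2/(s^2\varepsilon^4)$ and $m_5\le\ell/\varepsilon^4$, so Step 4 covers it. We may therefore assume $\sigma\le1/2$ and $m\le s/5$. The latter means $T\le\sigma$.

With probability $\sigma$, let a cell have $\phi=\rho=K=1/\sigma$. Otherwise let $\phi=1$, with $\rho=1+\theta\xi$ under prior $1$. The laws of $D$ coincide. For $\tau\le T$, the hit rates are
$$H_0=\frac{1+KW}{1+W},\qquad H_1=\frac{a_{j+1}+KW}{a_j+W},$$
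where
$$W=\frac{K^{d+j-1}e^{-(\sigma+\tau)(K-1)}}{1-\sigma}=\Theta(K^{d+j-1}),\qquad a_j=\mathbb E\big[(1+\theta\xi)^je^{-\tau\theta\xi}\big]\ge\tfrac12 .$$
Taylor expansion gives $|a_0-1|\le C\tau^2\theta^2$, $|a_1-1|\le C\tau\theta^2$, and $|a_j-1|\le C2^j\theta^2$ in general. Moreover,
$$\Big|\ln\frac{H_1}{H_0}\Big|\le\frac{2|a_{j+1}-1|}{1+KW}+\frac{2|a_j-1|}{1+W}.$$
There are three kinds of cells.

- If $j=d=0$, the log-ratio is $O(\tau\theta^2)$ and both rates are $O(1)$.
- If $j=0<d$, the log-ratio is $O(\tau\sigma\theta^2)$ and both rates are at most $K$.
- If $j\ge1$, the log-ratio is $O(\sigma\theta^2)$ and both rates are at most $K$. There are at most $m$ such cells.

By (6), $\iota\le C\theta^4(\ell T^2+m\sigma)\le C\theta^4m\sigma$. Hence $\mathcal I\le C\theta^4m^2\sigma/\ell$ with probability $0.99$, and $m=\Omega(m_5)$. This completes the case $s\ge1$.

**Step 6: the case $s<1$.** Here $m^*=\Theta(\ell/(s^2\varepsilon^4))$. For $s\ge L^{-21}$ the claim follows from the case $s=1$, since a tester can ignore observations. So assume $s<L^{-21}$, and set
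$$s'=40s,\qquad\sigma=1/\ell,\qquad I_1=[L^{-2},1],\qquad I_2=[-\alpha,\alpha],\qquad\alpha=CL^4\theta\sqrt{s'} .$$
Define two laws of a pair $(u,a)$:
$$\Pi_1=\tfrac{1-s'}2\big(\delta_{(s',s'\theta)}+\delta_{(s',-s'\theta)}\big)+s'\,\mathrm{Unif}(I_1\times I_2),$$
$$\Pi_0=(1-s')\,\delta_{(s',0)}+s'(1+\Psi)\,\mathrm{Unif}(I_1\times I_2),$$
where $\Psi(u,a)=\frac{1-s'}{s'}\mathcal K_{I_1}(s',u)\,\mathcal D_{I_2}(0,s'\theta;a)$.

By Lemma 5(b), $|\Psi|\le1$ when the constant in $\alpha$ is large, and the two laws have equal joint moments up to degree $L$. Under $\Pi_0$ we always have $|a/u|\le\vartheta:=L^2\alpha$. This $\vartheta$ is small enough for Lemma 6, because $L^7\vartheta^2=O(L^{19}s)=O(L^{-2})$.

In the prior $(\Pi_i,\mu_j)$, each row independently draws $(u_x,a_x)\sim\Pi_i$ and then draws its cells from $\mu_j^{a_x/u_x}$. Prior $0$ is $(\Pi_0,\mu_0)$ and prior $1$ is $(\Pi_1,\mu_1)$.

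Under prior $1$, with probability $0.99$ the rows of weight $s'$ contain at least $ck\ell$ split pairs. Also $\mathbb E\Phi\le4s'k\ell$. So (4) gives $\Delta\ge c\theta$ with probability $0.98$. We compare the two priors through $(\Pi_0,\mu_1)$.

*From $(\Pi_1,\mu_1)$ to $(\Pi_0,\mu_1)$.* Under both, $u\phi_y=u\rho_y+a\xi_y$, where $\xi_y=0$ on decoys and $(\rho,\xi)$ is independent of $(u,a)$. Condition on $(\rho,\xi)$ and apply Lemma 5(a) with $G=2\sigma\sum_y\rho_y$. The terms $\sigma\rho_y$ are independent, lie in $[0,1]$, and have total mean at most $2$. Hence $\mathbb Ee^{4G}\le C$.

The joint laws of $(D,\rho)$ are therefore within $Ck2^{-L}\le0.01$ in total variation. Experiments depend on the instance only through $\rho$, so the acceptance probabilities differ by at most $0.01$.

*From $(\Pi_0,\mu_1)$ to $(\Pi_0,\mu_0)$.* Condition on all pairs $(u_x,a_x)$. Since $u_x\le1$, the counts can be obtained by thinning those of Lemma 6, with $\theta_x=a_x/u_x$. If $m\le L^{-C}\ell/\vartheta^4$, the acceptance probability rises by at most $0.14$.

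Together these contradict (5). Since $\vartheta^4=\widetilde O(s^2\varepsilon^4)$, we conclude that $m=\widetilde\Omega(\ell/(s^2\varepsilon^4))$. ∎

### A.4 Proof of Theorem 3

For the upper bound, remove the cap in Algorithm 1 and always read $t_i$ terms of each stream. The experiments are then determined by the observations and the internal randomness, and the scores are unchanged. A call costs at most $R(\gamma)(2b+\ell)$ experiments if $R(\gamma)>1$, and at most $4B(\gamma)$ otherwise. The proof in A.1 applies with $\min\{b^2,\ell\}$ replaced by $\ell$ in $F$, and gives $O(m^*_{\rm batch})$.

For the lower bound, Theorem 2 supplies $m^*$. Repeat Steps 4 and 6 of A.3 with Lemma 6(b) in place of Lemma 6(a). Both steps then yield $m=\widetilde\Omega(\ell^2/(s^2\varepsilon^4))$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Each term of the stream equals $y$ with probability at least $\min\{p(y),r(y)\}$, which gives (a).

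In (b), the threshold is below $t$, so the event requires $y$ to appear by that position. A union bound over the positions gives probability at most $\alpha$.

For (c), $\Pr[y\in\mathcal C]\le(2h\,r(y))^2$, and $\mathcal C$ is independent of $w$. Bounding the maximum by the sum and using (a) gives $\sum_y4h^2r(y)=4h^2$. ∎

### B.2 Proof of Lemma 2

For the analysis, draw every stream in full, so that $w$ is defined on all outcomes. This does not change the scores.

**(a)** Given all $w$ and $A$, the scores are independent and symmetric. Condition also on their absolute values and apply Hoeffding's inequality to their signs. This bounds the rejection probability by $e^{-z^2/2}$.

The stream of unit $i$ uses at most $4h_i^2$ experiments in expectation by Lemma 1(c), and never more than $\ell$. If $B>b_i$, it uses at most $t_i\le B$. If $B\le b_i$, then $t_i\le b_i$ and there are at least $b_i-2$ unused observations, so it uses at most $2\le2B$.

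**(b)** Sums below run over units and outcomes, and we drop the indices. Let $\delta=p-r$ and $Z=\sum_{i,a}S_{ia}$, and define
$$\mu=\sum h^2w\delta^2,\qquad V=\sum h^2w^2(p+r)^2 .$$

Unit $i$ contributes $A^\top WA'$ to $Z$. Here $W=\mathrm{diag}(w)$, and $A'$ is defined like $A$ from the primed samples. The vectors $A,A'$ are independent, with mean $h\delta$ and covariance $\Sigma\preceq h\,\mathrm{diag}(p+r)$. Given $w$, this contribution has variance
$$\mathrm{tr}(W\Sigma W\Sigma)+2h^2\delta^\top W\Sigma W\delta.$$
Each term $hw(p+r)$ is at most $\sqrt V$. It follows that
$$\mathbb E[Z\mid w]=\mu,\qquad\mathrm{Var}(Z\mid w)\le V+2\mu\sqrt V,$$
$$\mathbb E\Big[\sum S_{ia}^2\,\Big|\,w\Big]\le2\sum h(p+r)\,w^2\big(h(p+r)+h^2\delta^2\big)\le2V+2\mu\sqrt V .$$

Let $\kappa=10^{-3}/z^2$, and suppose that $\sqrt V\le\kappa\mu$. Then $Z\le\mu/2$ has probability at most $12\kappa$, and $z^2\sum S_{ia}^2\ge\mu^2/4$ has probability at most $16\kappa z^2$. So Compare rejects with probability at least $0.97$. It remains to show that $\sqrt V\le\kappa\mu$ with probability at least $0.97$.

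Let $\bar w=1/(p+r+1/t)$. By the Cauchy–Schwarz inequality and $t_i\le\ell$,
$$\bar\mu:=\sum h^2\bar w\delta^2\ge\sum_i\frac{4h_i^2\Delta_{x_i}^2}{2+\ell/t_i}\ge\frac1\ell\sum_iv_i\Delta_{x_i}^2\ge C_1z^2\sqrt v .$$
By Lemma 1(b), the terms with $w\le\bar w/100$ make up at most $1/100$ of $\bar\mu$ in expectation. Hence $\mu\ge\bar\mu/200$ with probability $0.98$.

Next, $(p+r)^2\le8\min\{p,r\}^2+2\delta^2$ and $w\le t\le\ell$. Therefore
$$V\le8\sum h^2t\,w\min\{p,r\}^2+2\ell\mu .$$
By Lemma 1(a), the first term has mean at most $8v$, so it is at most $800v$ with probability $0.99$.

Finally, the hypothesis and $\Delta_x\le1$ imply $\sqrt v\ge C_1z^2\ell$. On the two events above we thus have $\mu\ge C_1z^2\sqrt v/200\ge C_1^2z^4\ell/200$. Hence $V/\mu^2\le C/(C_1^2z^4)\le\kappa^2$ for large $C_1$. ∎

### B.3 Proof of Lemma 3

Since $n$ is large, $N\le n$ with probability $0.99$. The counts $N_x\sim\mathrm{Poi}(s_x)$, with $s_x=nq_x/2$, are independent. Note also that $\bar Rb\le4n$.

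Suppose first that the treatments with $s_x\ge1000$ contribute at least $\varepsilon/2$ to $\Delta$. Each has $\Pr[N_x<s_x/2]\le0.004$. By Markov's inequality, with probability $0.99$ those among them with $N_x\ge s_x/2$ still contribute at least $\varepsilon/4$. The units of such a treatment satisfy $\sum_ib_i\ge(N_x-1)/3\ge s_x/12$. So $\sum_ig_i\ge n\varepsilon/(96b)$, and (a) holds.

Otherwise the treatments with $s_x<1000$ contribute at least $\varepsilon/2$. Their total probability is at most $2000/s$, so $s\le4000/\varepsilon$. Let $\Gamma=\sum\Delta_x^2\,\mathbf 1\{N_x\ge2\}$, summed over these treatments. By the Cauchy–Schwarz inequality,
$$\mathbb E\Gamma\ge c\sum s_x^2\Delta_x^2\ge cn^2\varepsilon^2/k.$$
This exceeds $400$ because $n\ge Cn^*$. Since $\mathrm{Var}\,\Gamma\le\mathbb E\Gamma$, we have $\Gamma\ge\mathbb E\Gamma/2$ with probability $0.99$. Then
$$\mathbb Eg^2\ge\frac{\Gamma}{b^2\bar R}\ge \frac{cs\varepsilon^2}{b}\ge c_1\bar\varepsilon^2,$$
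and (b) holds. ∎

### B.4 Proof of Lemma 4

In $P_1$, replace the law of $D$ by its law under $P_0$, keeping the conditional law of everything else. This changes probabilities by at most $0.01$.

Now stop the run at the moment the accumulated information would exceed $0.01$. The stopped histories have divergence at most $0.01$, and hence total variation at most $0.08$ by Pinsker's inequality. The event that the run accepts without being stopped has $P_0$-probability at least $P_0(\text{accept})-0.05$. Adding the three losses proves the lemma. ∎

### B.5 Proof of Lemma 5

**(a)** Expand $\prod_y\Lambda_y^{d_y}e^{-\Lambda_y}/d_y!$ as a power series. Terms of degree at most $L$ have equal expectations under the two laws. Summed over all count vectors, the terms of degree $j$ have total absolute value $(2\|\Lambda\|_1)^j/j!$. So the distance is at most $\sum_{j>L}(2G)^j/j!\le2^{-L}e^{4G}$.

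**(b)** Let $z\mapsto\hat z$ map $I$ affinely onto $[-1,1]$. With $\mathsf P_i$ the Legendre polynomials, set
$$\mathcal K_I(z,u)=\sum_{i\le L}(2i+1)\mathsf P_i(\hat z)\mathsf P_i(\hat u).$$
Orthogonality gives the reproducing property.

On $[-1,1]$ we have $|\mathsf P_i|\le1$, and $|\mathsf P_i''|\le i^4$ by the Markov brothers' inequality. For $1\le|x|\le1+4/L^2$, Laplace's integral gives $|\mathsf P_i(x)|\le(|x|+\sqrt{x^2-1})^i\le C$. Both bounds follow. ∎

### B.6 Proof of Lemma 6

Since $\sigma\phi\le1$, Lemma 5(a) shows that the laws of $D$ are within $k\ell\,2^{-L}e^4\le0.01$. It remains to bound $\mathcal I$.

**The rate of one cell.** A cell that has been hit has a known rate, and contributes nothing to $\iota$. Consider an unhit cell with count $d$ at row time $\tau$. Put $\beta=\sigma+\tau$ and $\bar\beta=\min\{1,\beta\}$, and define the probability measure
$$Q(dz)\propto z^de^{-\beta z}(\pi\delta_1+\nu)(dz).$$
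The posterior $Q_0$ of $\rho$ under prior $0$ multiplies the decoy part of $Q$ by $1+\psi$ and renormalizes. So $|\ln(dQ_0/dQ)|\le4\eta$ and $Q_0\le3Q$.

The posterior $Q_1$ multiplies the atom of $Q$ by $e^\zeta$ and renormalizes, where
$$e^\zeta=\mathbb E\big[(1+\theta_x\xi)^de^{-\sigma\theta_x\xi}\big]=(1-\theta_x^2)^{d/2}\cosh(d\operatorname{artanh}\theta_x-\sigma\theta_x).$$
For $d\le1$ we have $|\zeta|\le C\sigma\vartheta^2\le\eta$. For $d\ge2$ we have $|\zeta|\le Cd^2\vartheta^2$ and $e^\zeta\le2(5/4)^d$.

Let $\kappa$ be the larger of the two atom probabilities under $Q$ and $Q_1$, and let $\bar z$ be the larger of their means. The derivative in $\zeta$ of the log-normalizer of $Q_1$ is its atom probability, which is monotone in $\zeta$. Hence $|\ln(dQ_1/dQ)|$ is at most $|\zeta|$ on the atom and at most $\kappa|\zeta|$ elsewhere.

The report intensities are $zQ_0(dz)$ and $zQ_1(dz)$. By (6), the cell contributes at most
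$$C\big[\bar z\eta^2+(\kappa+\bar z\kappa^2)\zeta^2\big].\tag{7}$$
We bound (7) according to the count.

- For $d=0$, $Q$ is a law of mean at most $2$ tilted by a decreasing function, and $Q_1\le CQ$. So $\bar z\le C$, and (7) is $O(\eta^2)$.
- For $d=1$, we have $\bar z\le K$, and (7) is $O(K\eta^2)$.
- For $d\ge2$, we show below that $\kappa\le CL\bar\beta$ and $\bar z\le Cd/\bar\beta$. Then (7) is $O(K\eta^2+L^2d^5\vartheta^4\bar\beta)$.

The bound on $\kappa$ is trivial for $\beta>1/8$. For $\beta\le1/8$, the interval $[1/(2\beta),1/\beta]$ lies in $[4,K]$. Its unnormalized weight is therefore at least $4^{d-2}/(8eL\beta)$, while the atom has weight at most $2(5/4)^d$.

For $\bar z$, the decoy part of $Q$ is a Gamma law of shape $d-1$ and rate $\beta$, conditioned on $[1/2,K]$. Removing the upper limit can only raise its mean. A Gamma law of shape at least one has nondecreasing hazard rate, so this mean is at most $1/2+(d-1)/\beta$.

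**Counting the cells.** Draw all the Poisson processes in advance, so that the following events do not depend on the strategy. Under $P_0$, a cell has $d\ge1$ with probability at most $2\sigma$. It has $d\ge2$ and is unhit at row time $\tau$ with probability at most
$$\mathbb E\big[(\sigma\rho)^2e^{-\tau\rho}\big]\le e\,\sigma^2\,\mathbb E\big[\rho^2e^{-\beta\rho}\big]\le C\sigma^2/\bar\beta .$$
Apply Chernoff bounds to every row, at the times where $\beta\in\{\sigma,2\sigma,4\sigma,\dots\}\cap(0,1]$. The number of unhit cells is nonincreasing in $\tau$, which covers all other times. With probability $0.99$, every row then satisfies:

1. All counts are at most $L$.
2. At most $CL\ell\sigma$ counts are nonzero.
3. At every row time, at most $C(\ell\sigma^2/\bar\beta+L)$ cells with $d\ge2$ are unhit.

**Adaptive strategies.** Sum (7) over the current row, using these three properties. At all times,
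$$\iota\le CL\ell\eta^2+CL^7\vartheta^4(\ell\sigma^2+L)\le L^C\vartheta^4(\ell\sigma^2+1).$$
So $\mathcal I\le L^C\vartheta^4m(\sigma^2+1/\ell)$ with probability $0.98$. This proves (a).

**Batch strategies.** Condition on the tester's randomness and on counts $D$ satisfying properties 1 and 2. This fixes the number $m_x$ of experiments in each row. By a Chernoff bound, with probability $0.99$ every row $x$ finishes by row time $4Lm_x/\ell$.

Given its count $d\ge2$, a cell is unhit at time $\tau$ with probability at most $3\int e^{-\tau z}\,Q(dz)$, where $Q$ is taken at time $0$. This law increases stochastically with $d$, so the integral is largest for $d=2$. In that case it is at most
$$\frac{1+1/(4L\beta)}{\int_Ie^{-\sigma z}\,dz/(4L)}\le\frac{CL\sigma}{\bar\beta}.$$
The conditional expectation of the rate, in any row and at any row time, is therefore at most
$$CL\ell\eta^2+CL\ell\sigma\cdot\frac{L\sigma}{\bar\beta}\cdot L^7\vartheta^4\bar\beta\le L^C\vartheta^4\ell\sigma^2 .$$
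Integrating up to $4Lm_x/\ell$ and summing over rows gives at most $L^C\vartheta^4\sigma^2m$. Markov's inequality proves (b). ∎
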